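# A Short Analysis of Online Job Scheduling with General Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online preemptive scheduling with twice differentiable nondecreasing job costs, under the generalized fractional completion time objective. Etesami proved two guarantees in terms of curvature parameters $K$ and $\theta$, assumed finite. On a single machine with monotone substitute costs, reoptimizing at each arrival is $2K$-speed $2$-competitive. On unrelated machines with convex costs, a greedy insertion rule is $2K\theta$-speed $2\theta$-competitive against a linear programming benchmark. We derive both guarantees, for the same algorithms and with the same constants, from one telescoping estimate that follows a single unit of work through the successive plans. The proof needs no optimal control, network flows, or optimal dual solutions. It also removes the convexity assumption from the second guarantee. Against the best offline schedule, rather than the linear program, we obtain the ratio $2\theta+1/K$ for convex costs and show that $2\theta$ can fail.

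## I. Introduction

In online scheduling, jobs arrive over time and must be processed without knowledge of later arrivals. Weighted completion time, weighted flow time, and sums of powers of flow times all charge each job a nondecreasing function of its completion time. It is therefore natural to let every job bring its own cost function. Following [2], we compare an online algorithm with an offline benchmark whose machines are slower.

Etesami [1] gave competitive algorithms for this model on a single machine and on unrelated machines. Both algorithms keep a plan for the known jobs and revise it at each arrival. Under the hypotheses of [1], a revision never moves work to an earlier time. We show that this property alone bounds the total price of delay over all the plans. What then remains for each algorithm is a short estimate of the cost of one arrival.

### A. Related Work

The closest work is [1], and we know of no other proof of its two guarantees. The algorithms, the curvature parameters, and the price of delay $\beta$ all come from that paper. So do the calculus behind our inequality (3) and the estimate of the cost of an insertion in Section V.

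Our comparison with the benchmark is the weak duality step of dual fitting [3], written as an average over the offline schedule. Jäger, Lindermayr, and Zondervan [4] present it in this form for weighted flow time. Bounding an increase in a convex cost by the final marginal cost is standard in online primal-dual analysis [5], [6]. The times at which individual units of work are processed are the usual $\alpha$-points [7], and the decomposition in Lemma 1 is a finite analogue of Riesz's rising sun argument.

For job-dependent concave costs on one machine, a competitive rate allocation algorithm appears in [8]. Chen, Im, and Petety [9] analyze reoptimization for weighted flow time, using a potential function and supermodularity of the residual optimum. Our proofs do not rely on any theorem from these papers.

### B. Organization and Contributions

Section II defines the generalized fractional completion time problem on a single machine (GFCS) and on unrelated machines (GFCU). Section III proves the common estimate. Sections IV and V deduce the two main theorems of [1]. The Appendix discusses the benchmark and the integral objective.

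The argument is simpler than that of [1] in three places.

1. In [1], dual feasibility rests on showing that prices rise at each arrival. On one machine, this takes a time discretization and a cut argument in a flow network. We take the maximum of the prices seen so far, so they need not rise.
2. In [1], the cost of an arrival on one machine is bounded by an optimal dual variable through alternating paths. The dual variables are then estimated through the minimum principle and the Hamilton–Jacobi–Bellman equation. We compare two slopes of a convex function of one variable.
3. In [1], the integral of the prices is evaluated and its increments are compared with the cost increments for each algorithm. We use one telescoping sum for both.

Table I summarizes the guarantees.

**Table I.** Fractional guarantees for twice differentiable nondecreasing costs.

| Machines | Further assumptions | Benchmark | Speed | Ratio |
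|---|---|---|---|---|
| Single | monotone substitute, $K<\infty$ | best schedule | $2K$ | $2$ |
| Unrelated | $K,\theta<\infty$ | the LP of [1] | $2K\theta$ | $2\theta$ |
| Unrelated | convex, $K,\theta<\infty$ | best schedule | $2K\theta$ | $2\theta+1/K$ |
| Unrelated | concave | best schedule | $1+\epsilon$ | $2(1+\epsilon)/\epsilon$ |

## II. Problem Formulation and Preliminary Results

Jobs $1,\dots,N$ are revealed in this order at times $0=:r_0\le r_1\le\dots\le r_N$. On machine $i$, job $j$ has length $v_{ij}>0$, and processing it at time $t\ge r_j$ costs $g_{ij}(t)$ per unit of work. This is the scaled cost function of [1]. It is nondecreasing and twice differentiable on $[r_j,\infty)$, with $g_{ij}(r_j)=0$.

A *fractional schedule of speed $1/s$* is a family of measurable rates $y_{ij}(t)\ge0$, vanishing for $t<r_j$, such that

$$
\sum_i\int\frac{y_{ij}(t)}{v_{ij}}\,dt=1\quad\forall j,
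\qquad
\sum_j y_{ij}(t)\le\frac1s\quad\forall i,t. \tag{1}
$$

Its cost is $\mathrm{Cost}(y)=\sum_{i,j}\int g_{ij}(t)y_{ij}(t)\,dt$. It is *nonmigratory* if each job uses one machine. Let $\mathrm{OPT}_s$ be the infimum of the cost over nonmigratory fractional schedules of speed $1/s$. Allowing the benchmark to share a machine among jobs only makes it stronger. A unit-speed online algorithm is *$s$-speed $c$-competitive* if its cost $\mathrm{ALG}$ is always at most $c\,\mathrm{OPT}_s$.

**Curvature.** Let $K\ge1$ satisfy

$$
(t-r_j)\,g''_{ij}(t)\le (K-1)\,g'_{ij}(t)\qquad\forall i,j,\ t\ge r_j. \tag{2}
$$

The least such number is the parameter $K=1+\sup (t-r_j)g''_{ij}(t)/g'_{ij}(t)$ of [1]. We use (2) only through the inequality

$$
(b-a)\,g'_{ij}(b)\le K\big(g_{ij}(b)-g_{ij}(a)\big),\qquad r_j\le a\le b. \tag{3}
$$

To verify (3), note that both sides vanish at $b=a$. The derivative in $b$ of the right side minus the left side is $(K-1)g'_{ij}(b)-(b-a)g''_{ij}(b)$. This is nonnegative by (2) if $g''_{ij}(b)\ge0$, and because $K\ge1$ otherwise.

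**Plans.** After job $n$ arrives, an algorithm holds a *plan* $x^n$. This is a unit-speed nonmigratory schedule of jobs $1,\dots,n$, with bounded support, that covers both the past and the future. It agrees with $x^{n-1}$ before $r_n$ and keeps every earlier job on its machine. With $x^0=0$ and $\Delta_n:=\mathrm{Cost}(x^n)-\mathrm{Cost}(x^{n-1})$, we have

$$
\mathrm{ALG}=\mathrm{Cost}(x^N)=\sum_n\Delta_n .
$$

For a job $j\le n$ on machine $i$ and $0<u\le v_{ij}$, let $\tau^n_j(u)$ be the first time by which $x^n$ has processed $u$ units of $j$. Measuring by work instead of by time gives, for every Borel function $f\ge0$,

$$
\int f(t)\,x^n_{ij}(t)\,dt=\int_0^{v_{ij}}f\big(\tau^n_j(u)\big)\,du. \tag{4}
$$

**Definition 1.** An algorithm is *postponing* if $\tau_j^{n-1}(u)\le\tau_j^{n}(u)$ for all $j<n$ and all $u$.

**Insertions.** To *insert* $z$ units of job $n$ into a plan $x$, on machine $i$ at time $t\ge r_n$, delay by $z$ all work planned on that machine after $t$, and run job $n$ during $[t,t+z]$. The cost grows by

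$$
\int_t^{t+z}g_{in}(\tau)\,d\tau+\sum_j\int_t^\infty\big(g_{ij}(\tau+z)-g_{ij}(\tau)\big)\,x_{ij}(\tau)\,d\tau. \tag{5}
$$

## III. A Bound for Postponing Algorithms

For $x=x^n$ and $t\ge r_n$, the derivative of the second term of (5) at $z=0$ is the *price of delay*

$$
\beta^n_i(t):=\sum_j\int_t^\infty g'_{ij}(\tau)\,x^n_{ij}(\tau)\,d\tau .
$$

We work with the highest price assigned to time $t$ by any plan made up to that time:

$$
B_i(t):=\max\{\beta^n_i(t):\ 0\le n\le N,\ r_n\le t\}.
$$

**Lemma 1.** *Every postponing algorithm satisfies $\sum_i\int_0^\infty B_i(t)\,dt\le K\cdot\mathrm{ALG}$.*

*Proof:* Fix a job $j$, its machine $i$, and $u\in(0,v_{ij}]$. Let $P=\{\tau^n_j(u): j\le n\le N\}$ be the finite set of times for which this unit of work was ever planned. Since the algorithm is postponing, the largest element of $P$ is the actual processing time $T=\tau^N_j(u)$. Define

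$$
b_{j,u}(t):=\max\{g'_{ij}(\tau):\ \tau\in P,\ \tau>t\}\qquad\text{for } r_j\le t<T,
$$

and $b_{j,u}(t):=0$ for all other $t$.

Put $t_0=r_j$. As long as $t_k<T$, let $t_{k+1}$ maximize $g'_{ij}$ over the points of $P$ greater than $t_k$. This sequence ends at $T$, and $b_{j,u}=g'_{ij}(t_{k+1})$ on $[t_k,t_{k+1})$. By (3),

$$
\int b_{j,u}(t)\,dt=\sum_k(t_{k+1}-t_k)\,g'_{ij}(t_{k+1})
\le K\sum_k\big(g_{ij}(t_{k+1})-g_{ij}(t_k)\big)=K\,g_{ij}\big(\tau^N_j(u)\big). \tag{6}
$$

Now let $J_i$ be the set of all jobs sent to machine $i$. If $r_n\le t$, then every job $j\le n$ has $r_j\le t$, so (4) gives

$$
\beta^n_i(t)=\sum_{j\in J_i,\ j\le n}\int_0^{v_{ij}}g'_{ij}\big(\tau^n_j(u)\big)\,\mathbf 1\{\tau^n_j(u)>t\}\,du
\le\sum_{j\in J_i}\int_0^{v_{ij}}b_{j,u}(t)\,du .
$$

The right side does not depend on $n$, so it bounds $B_i(t)$. Integrating over $t$ and applying (6) and (4), we get

$$
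\sum_i\int_0^\infty B_i(t)\,dt\le K\sum_i\sum_{j\in J_i}\int_0^{v_{ij}}g_{ij}\big(\tau^N_j(u)\big)\,du=K\cdot\mathrm{ALG}.\qquad\blacksquare
$$

**Lemma 2.** *Suppose that a postponing algorithm satisfies, for some constants $c>0$ and $d_{in}\ge0$,*

$$
\Delta_n\le c\,v_{in}\big(g_{in}(t)+d_{in}+B_i(t)\big)\qquad\forall i,n,\ t\ge r_n. \tag{7}
$$

*Then for every $s>cK$ and every fractional schedule $y$ of speed $1/s$,*

$$
\mathrm{ALG}\le\frac{cs}{s-cK}\sum_{i,n}\int\big(g_{in}(t)+d_{in}\big)\,y_{in}(t)\,dt .
$$

*Proof:* Multiply (7) by $y_{in}(t)/v_{in}$, integrate over $t$, and sum over $i$ and $n$. By (1),

$$
\mathrm{ALG}\le c\sum_{i,n}\int\big(g_{in}(t)+d_{in}\big)\,y_{in}(t)\,dt+\frac cs\sum_i\int_0^\infty B_i(t)\,dt .
$$

By Lemma 1, the last term is at most $(cK/s)\,\mathrm{ALG}$. Rearranging gives the claim. $\blacksquare$

## IV. Competitive Analysis for the GFCS Problem

In this section there is one machine, and we omit the index $i$.

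> **Algorithm 1 (reoptimization [1]).** When job $n$ arrives, replace the plan on $[r_n,\infty)$ by a minimum-cost unit-speed fractional schedule of all remaining work, including job $n$.

In [1], the minimizer is taken to have $0$–$1$ rates and no idle time. We use only its optimality and its bounded support.

A class of cost functions is *monotone substitute* [1] if, when a job is added to an offline instance with a common release time, the optimal schedule moves no work of the other jobs earlier. The part of $x^{n-1}$ after $r_n$ is optimal for the work it contains, since otherwise $x^{n-1}$ could have been improved. Hence Algorithm 1 is postponing on such a class. If there are ties, the hypothesis refers to the optimal schedules that the algorithm selects, as it does in the proof in [1].

**Theorem 1.** *For a monotone substitute class of cost functions satisfying (2), Algorithm 1 is $s$-speed $\frac{s}{s-K}$-competitive for GFCS, for every $s>K$. In particular, it is $2K$-speed $2$-competitive.*

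*Proof:* Fix $n$. For $z\ge0$, let $F(z)$ be the optimal cost of processing on $[r_n,\infty)$, at unit speed, the remaining work of jobs $1,\dots,n-1$ together with $z$ units of job $n$. The function $g_n$ is held fixed as $z$ varies. The constraints and the cost are linear in the rates, so averaging schedules shows that $F$ is convex.

After $r_n$, the new plan costs $F(v_n)$ and the old plan costs at least $F(0)$. Thus, for every $z>0$,

$$
\frac{\Delta_n}{v_n}\le\frac{F(v_n)-F(0)}{v_n}\le\frac{F(v_n+z)-F(v_n)}{z}.
$$

Take any $t\ge r_n$. Inserting $z$ more units of job $n$ into $x^n$ at time $t$ gives a feasible schedule for $F(v_n+z)$. The last numerator is therefore at most (5) with $x=x^n$. Now let $z\downarrow0$. The limit passes under the integrals because the costs are continuously differentiable and $x^n$ has bounded support. We obtain

$$
\frac{\Delta_n}{v_n}\le g_n(t)+\beta^n(t)\le g_n(t)+B(t).
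$$

Lemma 2, with $c=1$ and $d_n=0$, completes the proof. $\blacksquare$

## V. Competitive Analysis for the GFCU Problem

Let $\theta\ge1$ satisfy

$$
g_{ij}(t+v)-g_{ij}(t)\le\theta\,v\,g'_{ij}(t) \tag{8}
$$

for all $i,j$, all $t\ge r_j$, and all job lengths $v$ on machine $i$. For convex costs, the parameter $\theta=\sup\frac{g_{ij}(t+v)-g_{ij}(t)}{v g'_{ij}(t)}$ of [1] is such a number. Put

$$
d_{ij}:=\frac1{v_{ij}}\int_{r_j}^{r_j+v_{ij}}g_{ij}(t)\,dt,
\qquad
\mathrm{LP}_s:=\inf_y\sum_{i,j}\int\big(g_{ij}(t)+d_{ij}\big)\,y_{ij}(t)\,dt,
$$

where $y$ ranges over all fractional schedules of speed $1/s$. This linear program is the offline benchmark that [1] adopts for unrelated machines.

> **Algorithm 2 (greedy insertion [1]).** When job $n$ arrives, choose a machine $i^*$ and a time $t^*\ge r_n$ that minimize
> $$v_{in}\big(g_{in}(t)+d_{in}+\beta^{n-1}_i(t)\big).$$
> Obtain $x^n$ by inserting all of job $n$ into $x^{n-1}$, on machine $i^*$ at time $t^*$.

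The minimum is attained, since the expression is continuous in $t$ and nondecreasing after the old plan ends. An insertion only delays work, so the algorithm is postponing.

**Theorem 2.** *Under (2) and (8), Algorithm 2 satisfies*

$$
\mathrm{ALG}\le\frac{\theta s}{s-K\theta}\,\mathrm{LP}_s\qquad\text{for every } s>K\theta.
$$

*In particular, it is $2K\theta$-speed $2\theta$-competitive against this benchmark. The costs need not be convex.*

*Proof:* Fix $n$, and write $g=g_{i^*n}$, $v=v_{i^*n}$, and $d=d_{i^*n}$. The increment $\Delta_n$ equals (5) with $x=x^{n-1}$, $i=i^*$, $t=t^*$, and $z=v$. By (8), the second term of (5) is at most $\theta v\,\beta^{n-1}_{i^*}(t^*)$. Again by (8), the first term satisfies

$$
\int_{t^*}^{t^*+v}g(\tau)\,d\tau=vd+\int_{r_n}^{t^*}\big(g(\tau+v)-g(\tau)\big)\,d\tau\le vd+\theta v\,g(t^*).
$$

Using $\theta\ge1$ and the choice of $(i^*,t^*)$, we get, for every $i$ and $t\ge r_n$,

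$$
\Delta_n\le\theta v\big(g(t^*)+d+\beta^{n-1}_{i^*}(t^*)\big)\le\theta v_{in}\big(g_{in}(t)+d_{in}+\beta^{n-1}_i(t)\big).
$$

Since $r_{n-1}\le t$, we have $\beta_i^{n-1}(t)\le B_i(t)$. Lemma 2 applies with $c=\theta$. $\blacksquare$

## VI. Conclusions and Future Directions

Both guarantees follow from one fact. However often a unit of work is postponed, its total contribution to the highest prices of delay is at most $K$ times the cost it finally pays. This fact does not depend on how the plans are chosen, so any other postponing algorithm can be analyzed by checking (7). It would be interesting to find an equally short argument for algorithms that sometimes move work earlier, and to determine how much speed is necessary as a function of $K$.

## Appendix: The Benchmark and the Integral Objective

This appendix is not needed for Theorems 1 and 2.

### A. Comparison with the Best Schedule

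Because of the terms $d_{ij}$, the value $\mathrm{LP}_s$ can exceed $\mathrm{OPT}_s$. The loss is bounded by a factor of $2$ in [1], so the proof there yields the ratio $4\theta$ against $\mathrm{OPT}_{2K\theta}$. The loss is smaller for convex costs.

**Corollary 1.** *Under (2) and (8), and for $s>K\theta$, Algorithm 2 is $s$-speed $\frac{2\theta s}{s-K\theta}$-competitive against $\mathrm{OPT}_s$. If the costs are convex, the ratio is at most $\frac{\theta(s+1)}{s-K\theta}$.*

*Proof:* Consider a nonmigratory schedule of speed $1/s$ that runs job $j$ on machine $i$. It cannot finish $u$ units of $j$ before time $r_j+su$, so it pays at least $\int_0^{v_{ij}}g_{ij}(r_j+su)\,du$ for this job. The LP charges an additional $v_{ij}d_{ij}=\int_0^{v_{ij}}g_{ij}(r_j+u)\,du$. Monotonicity gives $\mathrm{LP}_s\le2\,\mathrm{OPT}_s$. For convex costs, $g_{ij}(r_j+su)\ge s\,g_{ij}(r_j+u)$, and so $\mathrm{LP}_s\le(1+1/s)\,\mathrm{OPT}_s$. Now apply Theorem 2. $\blacksquare$

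For convex costs, the ratio is $2\theta+1/K$ at speed $2K\theta$, and $2\theta$ at speed $2K\theta+1$. For concave costs, we may take $K=\theta=1$, which gives the last row of Table I.

The next example shows that $\mathrm{LP}_s$ cannot be replaced by $\mathrm{OPT}_s$ in Theorem 2. It is in the spirit of known lower bounds for greedy load balancing [10].

**Example 1.** Take $20$ machines and $20$ jobs, revealed in order at time $0$, with $g_{ij}(t)=t$. Then $K=\theta=1$. Job $j$ has length $7$ on machine $j$, length $3$ on machine $j-1$ if $j\ge2$, and length $8$ elsewhere.

A machine that is busy exactly during $[0,L]$ has $\beta(t)=\max\{L-t,0\}$. For a job of length $v$, its best score in Algorithm 2 is $v(L+v/2)$. Suppose that each job $k<j$ went to machine $k$. Then job $j$ scores $24.5$ on machine $j$, $25.5$ on machine $j-1$, and at least $32$ elsewhere. By induction, every job $j$ goes to machine $j$, and $\mathrm{ALG}=490$.

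At speed $1/2$, a job of length $v$ that is alone on its machine costs $v^2$. Sending job $1$ to machine $20$ and each other job $j$ to machine $j-1$ gives $\mathrm{OPT}_2\le64+19\cdot9=235$. Hence $\mathrm{ALG}>2\,\mathrm{OPT}_2$.

### B. The Integral Objective

For completeness, we recall the standard conversion used in [1]. The integral objective charges $v_{ij}g_{ij}(C_j)$ for a job $j$ completed on machine $i$ at time $C_j$. For any schedule, this is at least the fractional cost of the job.

Follow the online schedule on machines that are $1+\epsilon$ times faster. Job $j$ then completes at $C_j=\tau^N_j\big(v_{ij}/(1+\epsilon)\big)$. By (4), its fractional cost in $x^N$ is at least $\frac{\epsilon}{1+\epsilon}v_{ij}g_{ij}(C_j)$. Every guarantee above therefore extends to the integral objective, with the speed multiplied by $1+\epsilon$ and the ratio by $(1+\epsilon)/\epsilon$.
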